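# Limits of the Posterior and Empirical Distributions under Conflicting Information when the Relative Entropy Minimizer Is Not Unique

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution on $m+1$ letters is drawn from a prior with support $\Omega$, and the empirical distribution of $n$ observations from it is reported to lie in $\Lambda$. Here $\Lambda$ and $\Omega$ are disjoint compact subsets of the open simplex. Ben-Tal, Brown and Smith proved that the posterior and empirical distributions then degenerate, assuming uniqueness of the relative entropy minimizers. We treat the problem without uniqueness.

Suppose that the sets and the prior are subanalytic, and that each point of $\Lambda$ is within $O(1/n)$ of a possible empirical distribution in $\Lambda$. We show that, outside a set of sample sizes of density zero, the joint conditional law is asymptotically a function of a rotation $n\alpha$ on a finite-dimensional torus. Its Cesàro means converge. The law itself converges if, in addition, $\Lambda$ has a $C^1$ boundary near the minimizers and their log-likelihood ratios are nonlattice.

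For a convex body $\Lambda$, a convex $\Omega$ and a continuous positive prior density, we show that the posterior degenerates if and only if the minimizer is unique. In this convex setting the limit exists, and is explicit, for polytopes and for arbitrary sets on at most three letters. On four letters it can fail to exist.

## 1 Introduction

Suppose that a decision maker believes a distribution $P$ to lie in $\Omega$, and then learns that the empirical distribution $V^n$ of a large sample lies in a disjoint set $\Lambda$. Ben-Tal, Brown and Smith [1988, Theorems 5.1 and 5.4] showed that $(V^n,P)$ converges in conditional probability to the pair minimizing relative entropy over $\Lambda\times\Omega$, under uniqueness assumptions. They also gave an example in which one linear inequality on each side yields several minimizers. Their theorems do not say what the posterior does in such a case.

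Large-deviation estimates (Csiszár [1984] for known $P$, Dinwoodie and Zabell [1992] for mixtures) place the mass near the set of minimizers, but are too coarse to divide it among them. For known $P$ and finitely many minimizers, Grendár [2004] proposed equal weights. Balsubramani [2026] points out that the weights are set by subexponential prefactors, and obtains them for half-spaces from the theorem of Bahadur and Rao [1960]. He also finds the prefactor, with its lattice oscillation, for a convex set that is positively curved at its unique minimizer. Earlier sharp estimates at a dominating point are due to Ney [1983] and Iltis [1995]. These are the closest results known to us. They do not give the posterior on a general set of minimizers.

For *integrals*, the division of mass among degenerate minimizers has been studied extensively; see Hwang [1980], Watanabe [2009], Larsson [2026] and Ievlev [2026]. Here, however, $V^n$ lies on a lattice of mesh $1/n$, and the conflict presses it into a boundary layer whose thickness is also of order $1/n$. The sum therefore need not be close to an integral, as it is in the discrete Laplace method of Hughes, Helton and Schlosser [2025]. Likewise, the error term in the counting theorem of Barroero and Widmer [2014] can be as large as the main term. Our main step is to show that, for subanalytic data, the whole discrepancy comes from finitely many fixed hyperplanes with integer normals. Related uses of o-minimality on tori appear in Peterzil and Starchenko [2018] and Bersudsky [2020].

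Section 2 states the model and the hypotheses. Section 3 compares lattice sums with integrals, and section 4 studies the geometry near the minimizers. The main results are in section 5. Theorem 5.1 describes the conditional law for subanalytic data satisfying a lattice approximation condition, with no assumption of uniqueness, convexity or nondegeneracy. For convex sets and a continuous positive prior density, Theorem 5.3 shows that uniqueness is necessary for a degenerate limit, and Theorem 5.4 computes the limit in the locally polyhedral case. Two examples show that the oscillation in Theorem 5.1 really occurs and that subanalyticity cannot simply be omitted. Section 6 discusses the consequences for inference.

## 2 The Probability Model

Let $S=\{q\in R^{m+1}: q_i>0,\ \sum_{i=0}^m q_i=1\}$. We regard $S$ as an open subset of $R^m$ by dropping $q_0$. For a direction $u\in R^m$ we put $u_0=-(u_1+\dots+u_m)$.

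Throughout, $\Lambda$ and $\Omega$ are disjoint nonempty compact subsets of $S$. The distribution $P$ is drawn from a prior $\mathcal P$ with support $\Omega$. Given $P$, we take $n$ independent observations with law $P$, and $V^n$ is their empirical distribution. Put
$$I(v,p)=\sum_{i=0}^m v_i\log(v_i/p_i),\qquad K=\Lambda\times\Omega,\qquad I^*=\min_K I,\qquad f=I-I^*.$$
Let $M=\{x\in K:f(x)=0\}$ be the set of minimizers, and let $\Lambda^n=\Lambda\cap n^{-1}Z^m$. We study
$$\mathcal Q^n(B)=\Pr((V^n,P)\in B\mid V^n\in\Lambda).$$
Its marginals are the conditional law of $V^n$ and the posterior. Convergence of measures means weak convergence.

We use the following hypotheses. "Subanalytic" always means globally subanalytic; this includes semialgebraic (see Appendix I).

**H1** The sets $\Lambda$ and $\Omega$ are subanalytic, and $d\mathcal P=\rho\,d\mathcal P_0$. Here $\rho$ is continuous and positive on $\Omega$, and $\mathcal P_0$ is the image, under a subanalytic map, of Lebesgue measure on a subanalytic set of finite positive volume.

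**H2** $\sup_{v\in\Lambda}\operatorname{dist}(v,\Lambda^n)=O(1/n)$.

**H3** The set $\Lambda$ is convex with nonempty interior, $\Omega$ is convex of dimension $d\ge0$, and $d\mathcal P=\rho\,d\mathcal P_0$. Here $\rho$ is continuous and positive on $\Omega$, and $\mathcal P_0$ is $d$-dimensional Lebesgue measure on $\Omega$.

H1 allows a point mass, and an analytic parametric model on a compact box, identifiable or not. It also allows any subanalytic density, even one that vanishes on the boundary of $\Omega$: project the region under its graph. H2 holds for finite unions of convex bodies and for closures of Lipschitz domains.

When neither H1 nor H3 is assumed, take $\mathcal P_0=\mathcal P$ and $\rho=1$. We write $\operatorname{vol}$ for the product of Lebesgue measure and $\mathcal P_0$, and $C$ for a positive constant that may change from line to line.

## 3 Preliminary Counting Results

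Let $\lambda_n$ be the product of $\mathcal P_0$ and the measure giving mass $n^{-m}$ to each $v\in n^{-1}Z^m$. Put
$$Z_n(g)=\int_K g\,e^{-nf}\,d\lambda_n,\qquad w(v,p)=\rho(p)\prod_{i=0}^m v_i^{-1/2}.$$
For a Borel set $B$,
$$Z_n(1_B)=\int_0^\infty e^{-s}\lambda_n(K\cap B\cap\{f\le s/n\})\,ds.\tag{1}$$
The first lemma is standard. When $M$ is a point it gives the two theorems of Ben-Tal, Brown and Smith.

**Lemma 3.1** *Uniformly over bounded Borel $g\ge0$,*
$$E[g(V^n,P);V^n\in\Lambda]=(1+O(1/n))\,(n/2\pi)^{m/2}e^{-nI^*}Z_n(gw).\tag{2}$$
*If $\operatorname{dist}(v,\Lambda^n)\to0$ for each $v\in\Lambda$, every limit point of $\mathcal Q^n$ is supported in $M$.*

**Proof:** Equation (2) is Stirling's formula, which is uniform because $\Lambda$ is compact in $S$. For $\epsilon>0$ we have $Z_n(1_{\{f\ge2\epsilon\}})\le Ce^{-2n\epsilon}$. Take $(v,p)\in M$. One lattice point near $v$, together with a neighborhood of $p$, gives $Z_n(1)\ge C^{-1}n^{-m}e^{-n\epsilon}$ for large $n$. ∎

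The next lemma says that counting and integration agree unless much of the volume lies in a thin slab with an integer normal. For $X\subset R^j\times R^m$, let $X_p=\{z:(z,p)\in X\}$. Let $X^\delta$ have fibres $X_p+[-\delta,\delta]^j$, and write $X^+=X^2$. Put
$$\#X=\sum_{z\in Z^j}\mathcal P_0\{p:(z,p)\in X\}.$$

**Lemma 3.2** *Let $\mathcal P_0$ be of the form in H1, and let $X$ range over a subanalytic family of bounded sets. For each $\epsilon>0$ there is a $C_\epsilon$ such that every member satisfies*
$$|\#X-\operatorname{vol}X|\le\epsilon\operatorname{vol}X^++C_\epsilon\sum_{h\in Z^j,\ 0<|h|\le C_\epsilon}\ \sup_c\operatorname{vol}(X^+\cap\{|h\cdot z-c|\le1\}).$$

**Proof:** For $0<\delta\le1$, let $X^{-\delta}$ be the complement of the $\delta$-thickening of the complement of $X$. A thickening can be performed one coordinate at a time. At each stage, a line in the current coordinate direction meets a fibre in a bounded number of intervals, by Appendix I(b). So each stage adds volume at most $C\delta$ to the fibre in any unit cube. The unit grid cubes that meet $X^\delta_p$ lie in $X^+_p$. Hence
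$$\operatorname{vol}(X^\delta\setminus X^{-\delta})\le C\delta\operatorname{vol}X^+.$$
Fix $\delta$ with $C\delta\le\epsilon/2$.

Let $\varphi$ be a smooth probability density supported in $[-\delta,\delta]^j$. In each fibre,
$$1_{X^{-\delta}}*\varphi\le1_X\le1_{X^\delta}*\varphi.$$
For $Y=X^{\pm\delta}$, Poisson summation gives
$$\int\sum_{z\in Z^j}(1_{Y_p}*\varphi)(z)\,d\mathcal P_0(p)=\sum_{h\in Z^j}\hat\varphi(h)a_h,\qquad a_h=\int_Ye^{-2\pi ih\cdot z}\,d\!\operatorname{vol}.$$
Here $a_0=\operatorname{vol}Y$ and $|a_h|\le\operatorname{vol}X^+$. Since $\hat\varphi$ is summable, the terms with $|h|>C_\epsilon$ total at most $(\epsilon/2)\operatorname{vol}X^+$ for suitable $C_\epsilon$.

For fixed $h\ne0$ we have $a_h=\int e^{-2\pi ic}\psi(c)\,dc$, where $\psi$ is the density of $h\cdot z$ on $Y$, computed from the sections of $Y$. It has compact support, and by Appendix I(b),(c) a bounded number of intervals of monotonicity. Integration by parts gives $|a_h|\le C\sup\psi$. Translating the section at level $c$ by $\tau h/|h|^2$, $|\tau|\le1$, sweeps out a subset of $X^+\cap\{|h\cdot z-c|\le1\}$ of volume $2\psi(c)$. This bounds $\sup\psi$ as required. ∎

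We shall apply the lemma slice by slice. Call coordinates $v=(y,z)\in R^q\times R^{m-q}$ *unimodular* if they are given by a basis of the group of integer linear forms. Given a scale $t\ge1$ and a set $X\subset R^m\times R^m$, define the *slice* and the *cell* at $y$ by
$$X[y]=\{(tz,p):(y,z,p)\in X\},$$
$$X\langle y\rangle=\{(y',z,p):y'-y\in[0,1/t)^q,\ (tz,p)\in X[y]^+\}.$$
As $y$ ranges over a translate of $t^{-1}Z^q$, the cells are disjoint. Each point of a cell is within $C/t$ of a point of $X$ with the same $p$. Both $t^{-m}\#X[y]$ and $t^{-m}\operatorname{vol}X[y]$ are at most $\operatorname{vol}X\langle y\rangle$. For $t=n$,
$$\lambda_n(X)=n^{-m}\sum_{y\in n^{-1}Z^q}\#X[y].$$
Lemma 3.2 gives, uniformly in $t$, $y$ and $X$ in a subanalytic family,
$$t^{-m}|\#X[y]-\operatorname{vol}X[y]|\le\epsilon\operatorname{vol}X\langle y\rangle+C_\epsilon\sum_{0<|h|\le C_\epsilon}\sup_c\operatorname{vol}(X\langle y\rangle\cap\{|h\cdot z-c|\le1/t\}).\tag{3}$$
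If $q=m$, the left side is zero.

The last lemma of this section is used for explicit computations under H3. Write the direction space of $K$ as $L\oplus L'\oplus L''$, with $k=\dim L$ and $k'=\dim L'$. Fix $x_0\in M$ and use the coordinates
$$x=x_0+\xi+\eta/\sqrt n+\zeta/n,\qquad \xi\in L,\ \eta\in L',\ \zeta\in L''.\tag{4}$$
Normalize $d\xi\,d\eta\,d\zeta$ to equal $dv\,dp$ when $n=1$, and put $\delta_n=n^{k+k'/2-m-d}$.

Let $y=(y_1,\dots,y_q)$ be a basis of the integer forms in $v$ that vanish on $L\oplus L'$. Let $\tau_n$ be Lebesgue measure on the parallel affine subspaces making up $\{\zeta\in L'':y(nx_0+\zeta)\in Z^q\}$, normalized to have mean density one.

**Lemma 3.3** *Assume H3. Let $K'\subset K$ be compact and subanalytic, and suppose that*
$$|\eta|+|\zeta|\le C(1+nf(x))\quad\text{for all }x\in K',\ n\ge1.\tag{5}$$
*Then, for continuous $g$,*
$$Z_n(g1_{K'})=\delta_n\Big(\iiint(1_{K'}\,g\,e^{-nf})(x)\,d\xi\,d\eta\,\tau_n(d\zeta)+o(1)\Big).$$

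**Proof:** The forms $y$ generate a primitive subgroup, so they extend to unimodular coordinates $(y,z)$. We use (3) with $\mathcal P_0$ extended to Lebesgue measure on a cube containing $\Omega$ in its affine hull.

Let $X=K'\cap B\cap\{f\le s/n\}$, where $B$ is a box. By (5), all its cells lie in the block $|\xi|,|\eta|,|\zeta|\le C(1+s)$, whose volume is at most $C(1+s)^{m+d}\delta_n$. Since $y$ depends only on $\zeta$, the number of nonempty lattice slices is bounded for fixed $s$. A nonzero integer form $h\cdot z$ does not vanish on $L\oplus L'$. Thus each slab in (3) occupies a fraction $O(n^{-1/2})$ of the block.

It follows that replacing $\#$ by $\operatorname{vol}$ in every slice changes $\lambda_n(X)$ by $o(\delta_n)$. The resulting measure is $\delta_n\,d\xi\,d\eta\,\tau_n(d\zeta)$. Integrate as in (1), using the volume of the block for domination. Finally, approximate $g$ uniformly by step functions. ∎

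## 4 Geometry of the Relative Entropy Minimizers

Lemmas 4.1 through 4.4 assume H1 and H2. On $R^m\times\Omega$ define
$$F(v,p)=\min_{v'\in\Lambda}\{|v-v'|+f(v',p)\}.$$
This function is continuous, subanalytic and 1-Lipschitz in $v$. Its zero set is $M$, and $F\le f$ on $K$. For $t>0$ let
$$T_t=\{F\le1/t\},\qquad\beta(t)=\operatorname{vol}T_t>0,\qquad\sigma_t(\cdot)=\operatorname{vol}(\,\cdot\cap T_t)/\beta(t).$$

**Lemma 4.1** *There are $\beta_0>0$, a rational $a\ge0$ and an integer $b\ge0$ with $\beta(t)\sim\beta_0t^{-a}(\log t)^b$ as $t\to\infty$. Moreover,*
$$\beta(t/s)\le Cs^C\beta(t)\quad(s,t\ge1),\tag{6}$$
*and for large $n$ and all $s>0$,*
$$\lambda_n(K\cap\{f\le s/n\})\le C(1+s)^C\beta(n),\qquad Z_n(1)\ge\beta(n)/C.\tag{7}$$

**Proof:** By Appendix I(a),(c), for large $t$ the function $\beta$ is a polynomial in $\log t$ whose coefficients are convergent Puiseux series in $1/t$. Its leading term gives the asymptotic formula. Together with $\beta(t)\le Ct^{-m}$ for $t\le1$, this gives (6).

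If $v\in\Lambda^n$ and $f(v,p)\le s/n$, then $F(\cdot,p)\le(s+\sqrt m)/n$ on $v+[0,1/n)^m$. The first bound in (7) now follows from (6).

Conversely, suppose $F(v,p)\le1/n$. By H2 and the Lipschitz continuity of $f$, the point $v$ is within $C/n$ of some $v''\in\Lambda^n$ with $f(v'',p)\le C/n$. Hence $\beta(n)\le C\lambda_n(K\cap\{f\le C/n\})\le CZ_n(1)$. ∎

We next show that a thin slab carrying appreciable mass cannot wander as $t$ grows. The term "definable" is explained in Appendix I.

**Lemma 4.2** *Let $h\in R^m\setminus\{0\}$ and $\epsilon>0$, and put*
$$E_t(\epsilon)=\{c:\sigma_t\{|h\cdot v-c|\le1/t\}\ge\epsilon\}.$$
*For large $t$, the set $E_t(\epsilon)$ lies within $O(1/t)$ of a fixed finite set.*

**Proof:** Slabs whose centers are $3/t$ apart are disjoint. So an interval contained in $E_t(\epsilon)$ has length at most $3/(\epsilon t)$.

The family $E_t(\epsilon)$ is definable. By cell decomposition, for large $t$ it consists of a fixed number of intervals or points, with midpoints continuous in $t$. Let $c(t)$ be one such midpoint. For $t\le t'\le2t$, (6) gives $\sigma_{t'}\le C\sigma_t$, so $c(t')\in E_t(\epsilon/C)$. The interval $c([t,2t])$ therefore has length $O(1/t)$. Summing over dyadic ranges gives $c(t)=c(\infty)+O(1/t)$. ∎

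A *flat* is an affine subspace of $R^m$. For a finite union $Y$ of flats, put
$$Y(\epsilon)=\{(v,p):\operatorname{dist}(v,Y)\le\epsilon\},\qquad\omega_R(Y)=\lim_{t\to\infty}\sigma_t(Y(R/t)),\qquad\omega(Y)=\lim_{R\to\infty}\omega_R(Y).$$
The first limit exists by definability and the second by monotonicity. The empty set has empty neighborhoods.

**Lemma 4.3** *There is a finite family $\mathcal Y$ of flats, each with $\omega>0$, such that every flat $Y$ satisfies $\omega(Y)=\omega(Y_*)$. Here $Y_*$ is the union of the members of $\mathcal Y$ contained in $Y$.*

**Proof:** Start with the empty family. Suppose that we have a finite family of flats of dimension less than $j$ for which the equality holds in all dimensions less than $j$. Let $\mathcal B$ be the set of $j$-dimensional flats with $\omega(Y)>\omega(Y_*)$. It is definable.

For $Y\in\mathcal B$, the $\sigma_t$-mass of $Y(R/t)\setminus Y_*(R/t)$ tends to $\omega(Y)-\omega(Y_*)$ as first $t$ and then $R$ tend to infinity. Let $Y,Y'\in\mathcal B$ be distinct, and put $Y''=Y\cap Y'$. For large $t$, the two corresponding sets intersect inside $Y''(CR/t)\setminus Y''_*(R/t)$. Since $Y''$ is empty or of lower dimension, this set has iterated limiting mass zero.

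Thus every finite sum of the numbers $\omega(Y)-\omega(Y_*)$, over distinct $Y\in\mathcal B$, is at most 1. So $\mathcal B$ is countable, and being definable it is finite. Add it to the family and continue up to $j=m$. ∎

Call a hyperplane $\Pi=\{h\cdot v=c\}$ *resonant* if $h\in Z^m\setminus\{0\}$ and $\omega(\Pi)>0$. The level $c$ may be irrational. Resonance can be excluded by the following test.

**Lemma 4.4** *Suppose that, for each $(v,p)\in M$:*

*(a) near $v$ we have $\Lambda=\{\psi\ge0\}$, with $\psi$ of class $C^1$ and $\nabla\psi\ne0$;*

*(b) the numbers $\log(v_i/p_i)$, $0\le i\le m$, are not contained in an arithmetic progression.*

*Then no hyperplane is resonant.*

**Proof:** At $x=(v,p)\in M$, the gradient $\nabla_vI$ has entries $\log(v_i/p_i)-\log(v_0/p_0)$. It is nonzero, so $v\in\partial\Lambda$ and the gradient is normal to $\partial\Lambda$. By (b) it is not parallel to a given $h\in Z^m\setminus\{0\}$. Hence there are tangent vectors $u(x)$, bounded over the compact set $M$, with $h\cdot u(x)=1$.

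Both $\psi$ and $f(\cdot,p)$ have zero derivative in direction $u(x)$ at $x$. Therefore, given $\epsilon>0$, there is a $\delta>0$, uniform in $x$, such that
$$F(v'+\tau u(x),p')\le F(v',p')+\epsilon\tau\quad\text{if }|(v',p')-x|\le\delta,\ 0\le\tau\le\delta.$$
Indeed, translate the point attaining $F(v',p')$ by $\tau u(x)$. Returning it to $\Lambda$ requires a displacement $o(1)\tau$, and the total change in $f$ is $o(1)\tau$, as $\delta\to0$.

Fix $c$, $R$ and an integer $N$, and take $\epsilon=1/(3RN)$. Partition space into grid cubes of diameter $\delta$. For large $t$, the set $T_t$ meets only cubes whose closures meet $M$. Choose $x\in M$ in each such closure. Translate the part of $T_t\cap\{|h\cdot v-c|\le R/t\}$ in that cube by $3Rj\,u(x)/t$, for $j=1,\dots,N$.

All the translates lie in $T_{t/2}$. Those with different $j$ lie in disjoint slabs. For large $t$, those with the same $j$ overlap with multiplicity bounded in terms of $m$. Thus (6) gives $N\sigma_t\{|h\cdot v-c|\le R/t\}\le C$ for large $t$, with $C$ independent of $N$. Let $N\to\infty$. ∎

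We close with the convex case. Fix $x_0=(v^0,p^0)\in M$ and put $r_i=v_i^0/p_i^0$. Define, for points and for directions,
$$\Phi(u,u')=(u_i-r_iu'_i)_{i=0}^m,\qquad\ell(u,u')=\sum_{i=0}^m(u_i\log r_i-r_iu_i').$$
The following identity is in the spirit of Csiszár and Tusnády [1984]. The constancy of $v_i/p_i$ on $M$ is Lemma 4.1 of Ben-Tal, Brown and Smith.

**Lemma 4.5** *Assume H3. Then $f(x)=\ell(x-x_0)+D(x)$, where on $K$*
$$\ell(x-x_0)\ge0,\qquad D\ge|\Phi|^2/C,\qquad D=\tfrac12\sum_{i=0}^m\Phi_i^2/v_i+O(|\Phi|^3).$$
*In particular $M=\{x\in K:\ell(x-x_0)=0,\ \Phi(x)=0\}$, and $M$ projects injectively to each factor.*

**Proof:** Expansion gives the identity with $D(v,p)=\sum_i\{v_i\log(v_i/(r_ip_i))-v_i+r_ip_i\}$. Taylor's theorem gives the estimates on $D$. Thus $\ell$ is the derivative of $f$ at $x_0$. It is nonnegative on $K-x_0$ because $K$ is convex and $x_0$ is a minimizer. ∎

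## 5 Limits of the Posterior and Empirical Distributions

We now prove the main result. Let $d_0$ be a bounded metric for weak convergence on $K$.

**Theorem 5.1 (Posterior Limits without Uniqueness)** *Assume H1 and H2, and let $a,b$ be as in Lemma 4.1. There are an integer $\nu\ge0$ and a vector $\alpha\in R^\nu$ with the following properties. Let $G$ be the closure of $\{n\alpha\}$ in $R^\nu/Z^\nu$, with Haar probability measure $d\theta$. There are probability measures $\mu_\theta$ on $M$, $\theta\in G$, such that:*

*(i) For almost every $\theta$ there is a $\kappa(\theta)\in(0,\infty)$ such that, along every sequence $n\to\infty$ with $n\alpha\to\theta$,*
$$\mathcal Q^n\to\mu_\theta,\qquad\Pr(V^n\in\Lambda)\sim\kappa(\theta)\,n^{m/2-a}(\log n)^be^{-nI^*}.$$

*(ii) $d_0(\mathcal Q^n,\mu_{n\alpha})\to0$ along a set of integers of density one. The Cesàro means of $\mathcal Q^n$ converge to $\int_G\mu_\theta\,d\theta$.*

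*(iii) If every resonant hyperplane has a rational level, then $\mathcal Q^n$ converges along each residue class modulo some fixed integer.*

*(iv) If no hyperplane is resonant, then $\mathcal Q^n$ converges. Its limit is also the limit of the probability measures on $K$ proportional to $we^{-nI}\,d\!\operatorname{vol}$.*

**Proof:** *Step 1: choice of $\alpha$.* For each $Y\in\mathcal Y$, consider all hyperplanes with integer normals that contain $Y$. Their intersection is the intersection of at most $m$ of them. Make such a choice for each $Y$, and list the chosen hyperplanes as
$$\Pi_j=\{h_j\cdot v=c_j\},\qquad j=1,\dots,\nu.$$
They are all resonant.

For $A\subset\{1,\dots,\nu\}$ put $Y_A=\bigcap_{j\in A}\Pi_j$, with $Y_\emptyset=R^m$. If $Y_A\ne\emptyset$, choose unimodular coordinates $(y,z)$ in which $y\in R^q$ is a basis of the integer forms in the span of $\{h_j:j\in A\}$. Then $Y_A=\{y=y_A\}$, and the entries of $y_A$ are rational combinations of the $c_j$. Let $\alpha$ be $(c_1,\dots,c_\nu)$ divided by a common denominator of all these combinations. Then $y_A=U_A\alpha$ for integer matrices $U_A$.

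*Step 2: a definable approximation.* Fix $s>0$ and a box $B$, and put $X_t=K\cap B\cap\{f\le s/t\}$. For $R\ge1$, partition $X_t$ into the sets
$$X_{t,A}=\{x\in X_t:\ |h_j\cdot v-c_j|\le R/t\text{ exactly for }j\in A\}.$$
If $Y_A=\emptyset$, this set is empty for large $t$, and we omit it. Using the coordinates belonging to each $A$, define
$$\Psi_R(t,\theta)=\frac1{t^m\beta(t)}\sum_A\ \sum_{\eta\in Z^q-U_A\theta}\operatorname{vol}X_{t,A}[y_A+\eta/t].$$
Only terms with $|\eta|\le CR$ are nonzero. So $\Psi_R$ is $Z^\nu$-periodic in $\theta$, and definable when $\theta$ is restricted to a bounded box.

All the cells lie in $T_{t'}$, where $t'=t/(s+C)$. By (6), $\beta(t')\le C\beta(t)$, with $C$ now depending on $s$ but not on $R$. In particular $\Psi_R$ is bounded. We claim that
$$\lim_{R\to\infty}\limsup_{n\to\infty}\Big|\frac{\lambda_n(X_n)}{\beta(n)}-\Psi_R(n,n\alpha)\Big|=0.\tag{8}$$

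*Step 3: proof of (8).* For $t=n$ and $\theta=n\alpha$, the point $y_A+\eta/t$ runs through $n^{-1}Z^q$. So the two terms in (8) differ only in having $\#$ or $\operatorname{vol}$ in each slice. Fix $A$ and $\epsilon>0$.

For large $R_1$, the cells with $R_1<|\eta|\le CR$ lie in $Y_A(CR/t')\setminus Y_A(R_1/(Ct'))$. Their total contribution to (8) has upper limit at most
$$C\big(\omega(Y_A)-\omega_{R_1/C}(Y_A)\big).$$
Fix $R_1$, independently of $R$, so that this is less than $\epsilon$.

There remain at most $(2R_1+1)^q$ slices, and we apply (3) to them. The constant $C_\epsilon$ does not depend on $R$, since the $X_{t,A}$ form one subanalytic family in $(t,R)$. The first terms on the right of (3) contribute at most $C\epsilon$ in total. It therefore suffices to show, for each fixed $h\in Z^{m-q}\setminus\{0\}$, that
$$\lim_{R\to\infty}\limsup_{t\to\infty}\ \sup_{U,c}\ \sigma_{t'}(U\cap\{|h\cdot z-c|\le1/t\})=0,\tag{9}$$
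where $U$ ranges over the cells with $|\eta|\le R_1$. Such a cell is within $CR_1/t$ of $Y_A$. It is at distance at least $(R/C-C)/t$ from each $\Pi_j$ with $j\notin A$.

Let $\epsilon'>0$. By Lemma 4.2, a slab in (9) either has $\sigma_{t'}$-mass less than $\epsilon'$, or lies within $O(1/t)$ of one of finitely many fixed hyperplanes $\Pi=\{h\cdot z=c'\}$. In the second case its intersection with $U$ lies in $Y(R_2/t')$, where $Y=Y_A\cap\Pi$ and $R_2$ does not depend on $R$. By Lemma 4.3 we may enlarge $R_2$ so that
$$\omega_{R_2}(Y)-\omega_{R_2}(Y_*)<\epsilon'.$$

We have $Y_*\subset\bigcup_{j\notin A}\Pi_j$. To see this, let $Y'\in\mathcal Y$ be contained in $Y$. The hyperplanes chosen for $Y'$ in Step 1 have their intersection inside $\Pi$. If all their indices were in $A$, we would have $Y_A\subset\Pi$. This is impossible because $h\cdot z$ is not constant on $Y_A$.

Consequently, for large $R$ the cell $U$ misses $Y_*(R_2/t')$. The mass in (9) is then less than $\epsilon'$ for large $t$. This proves (9), and hence (8).

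*Step 4: proof of (i).* Locally, $G$ is an affine subspace and $d\theta$ is a multiple of Lebesgue measure on it. By Appendix I(d), for almost every $\theta$ each of $\Psi_1,\Psi_2,\dots$ has a limit as $t\to\infty$ and $\theta'\to\theta$ in $G$. By (8), $\lambda_n(X_n)/\beta(n)$ then has a limit as $n\to\infty$ with $n\alpha\to\theta$.

We may use one exceptional null set for all rational $s$ and all rational half-open boxes $B$. By monotonicity in $s$, convergence extends to all but countably many $s$. Now (1), (7) and dominated convergence show that $Z_n(1_B)/\beta(n)$ converges. By uniform approximation, so does $Z_n(g)/\beta(n)$ for every continuous $g$. The limit for $g=w$ is positive by (7). Lemmas 3.1 and 4.1 give (i).

*Step 5: proof of (ii)–(iv).* At an exceptional $\theta$, let $\mu_\theta$ be any limit point of $\mathcal Q^n$ as $n\to\infty$ with $n\alpha\to\theta$.

Let $\theta$ be nonexceptional and $\epsilon>0$. By (i), there is an open neighborhood $O$ of $\theta$ such that $d_0(\mathcal Q^n,\mu_\theta)\le\epsilon$ for all large $n$ with $n\alpha\in O$. Passing to limits gives $d_0(\mu_{\theta'},\mu_\theta)\le\epsilon$ for all $\theta'\in O$. Thus $\theta'\mapsto\mu_{\theta'}$ is continuous at $\theta$, and $d_0(\mathcal Q^n,\mu_{n\alpha})\le2\epsilon$ for these $n$.

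Finite unions of such neighborhoods have measure arbitrarily close to 1. Since $n\alpha$ is equidistributed in $G$, the set of $n$ with $d_0(\mathcal Q^n,\mu_{n\alpha})>2\epsilon$ has density zero. A diagonal argument gives the first part of (ii). The second part follows from equidistribution, applied to the bounded and almost everywhere continuous functions $\theta\mapsto\int g\,d\mu_\theta$.

In case (iii), $\alpha$ is rational and $G$ is finite, so no $\theta$ is exceptional. In case (iv), $\nu=0$ and $\Psi_R(t)=\operatorname{vol}X_t/\beta(t)$. Step 4 then gives the same limits with $\operatorname{vol}$ in place of $\lambda_n$. ∎

Lemma 4.4 now gives a criterion that can be checked from the minimizers.

**Corollary 5.2** *Under H1, H2 and conditions (a) and (b) of Lemma 4.4, $\mathcal Q^n$ converges.* ∎

We turn to convex sets, which need not be subanalytic.

**Theorem 5.3 (Necessity of Uniqueness)** *Assume H3. Every limit point of $\mathcal Q^n$ is mutually absolutely continuous with Lebesgue measure on the convex set $M$, in its own dimension. In particular, the posterior converges to a point mass if and only if $M$ is a single point.*

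**Proof:** Let $\gamma_n$ be the probability measure on $K$ proportional to $e^{-nf}d\!\operatorname{vol}$. Since $\Lambda$ is a convex body, for suitable $C$ and large $n$ the balls of radius $C/n$ centered in $\Lambda^n$ cover $\Lambda$ with bounded multiplicity. Each meets $\Lambda$ in volume of order $n^{-m}$, and $nf(\cdot,p)$ varies by $O(1)$ on it. By (2), for continuous $g\ge0$,
$$C^{-1}\int g\,d\gamma_n-o(1)\le\int g\,d\mathcal Q^n\le C\int g\,d\gamma_n+o(1),$$
with $C$ independent of $g$. So it suffices to treat a limit point $\gamma$ of $\gamma_n$. By Lemma 3.1 it is supported in $M$.

For $x\in M$ and $0<\epsilon<1$, the map $x'\mapsto x+\epsilon(x'-x)$ sends $K$ into itself. It does not increase $f$, because $f$ is convex. Hence $\gamma_n(x+\epsilon(K-x))\ge\epsilon^{m+d}$, and the support of $\gamma$ is all of $M$.

Each $\gamma_n$ is log-concave. By Borell [1974, 1975], a weak limit of log-concave probability measures is log-concave, and has a log-concave density on the affine hull of its support. Such a density is positive on the relative interior of the support. The last assertion follows from the injectivity in Lemma 4.5. ∎

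To describe the limit, let $x_0$ lie in the relative interior $\operatorname{ri}M$, and let $\Gamma$ be the cone generated by $K-x_0$. By convexity, $\Gamma$ does not depend on $x_0$, and it contains the direction space $L$ of $M$. Put
$$\Gamma_0=\Gamma\cap\ker\ell,\qquad W=\operatorname{span}\Gamma_0,\qquad L'=W\cap L^\perp,\qquad L''=W^\perp,$$
with complements taken in the direction space of $K$. In the notation of Lemma 3.3, define
$$J(v)=\int_{\Gamma_0\cap L'}\exp\Big\{-\frac12\sum_{i=0}^m\frac{\Phi(\eta)_i^2}{v_i}\Big\}d\eta,\qquad\kappa_n=\int_{(\Gamma+W)\cap L''}e^{-\ell(\zeta)}\tau_n(d\zeta).$$
Lebesgue measure in dimension zero is a unit mass.

**Theorem 5.4 (The Polyhedral Limit)** *Assume H3, and suppose that $K$ agrees with a polyhedron near each point of $\operatorname{ri}M$. Then $\mathcal Q^n$ converges to the probability measure on $M$ with density proportional to*
$$\rho(p)\,J(v)\prod_{i=0}^mv_i^{-1/2}.$$
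*Moreover, $1/C\le\kappa_n\le C$ and*
$$\Pr(V^n\in\Lambda)\sim(2\pi)^{-m/2}\kappa_n\Big(\int_MwJ\,d\xi\Big)\,n^{k+(k'-m)/2-d}e^{-nI^*}.$$

**Proof:** Fix $x_0\in\operatorname{ri}M$ and a small closed cube $O\subset S\times S$ around it in which $K$ agrees with $x_0+\Gamma$. Write $\Gamma=\bigcap_j\{\phi_j\ge0\}$ with finitely many linear forms. They all vanish on $L$. Let $\Gamma'$ be the cone defined by those $\phi_j$ that vanish on $W$.

Each remaining form is positive at a point $\eta_0\in\operatorname{ri}\Gamma_0$. So if $\zeta\in\Gamma'$, then $\zeta+t\eta_0\in\Gamma$ for large $t$. This shows that $\Gamma'=\Gamma+W$, and that $\ell(\zeta)\ge0$ on $\Gamma'$ with equality only for $\zeta\in W$. Also $\Gamma_0\cap\ker\Phi=L$ by Lemma 4.5. By compactness of the unit sphere,
$$|\zeta|\le C\ell(\zeta)\ \text{ on }\Gamma'\cap L'',\qquad|u|\le C(\ell(u)+|\Phi(u)|)\ \text{ on }\Gamma\cap L^\perp.\tag{10}$$
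The first inequality bounds $\kappa_n$ above. The cone $\Gamma'\cap L''$ contains arbitrarily large balls of $L''$, which bounds $\kappa_n$ below. The second inequality shows that $J$ is finite and continuous. It is positive because $\Gamma_0$ has interior in $W$.

Let $x\in K\cap O$ have coordinates (4). Then $u=\eta+\zeta/\sqrt n$ lies in $\Gamma\cap L^\perp$, $\zeta$ lies in $\Gamma'$, and
$$nf(x)\ge\ell(\zeta)+|\Phi(u)|^2/C.$$
Since $|\eta|\le|u|$ and $\ell(u)=\ell(\zeta)/\sqrt n$, (10) gives (5). Thus Lemma 3.3 applies with $K'=K\cap O$.

Let $g$ be continuous with support inside $O$. For almost every $\eta$, uniformly over bounded $\zeta$,
$$1_\Gamma(\eta+\zeta/\sqrt n)\to1_{\Gamma_0}(\eta)1_{\Gamma'}(\zeta),\qquad nf(x)\to\ell(\zeta)+\tfrac12\sum_i\Phi(\eta)_i^2/v_i,$$
where $v$ is the first component of $x_0+\xi$. By (5), the integrand in Lemma 3.3 is at most $Ce^{-(|\eta|+|\zeta|)/C}$. Also, $\tau_n$ gives uniformly bounded mass to unit balls. Truncating in $\zeta$ and using dominated convergence in $(\xi,\eta)$, we obtain
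$$Z_n(gw)=\delta_n\Big(\kappa_n\int_MgwJ\,d\xi+o(1)\Big).\tag{11}$$

The forms $y$ are constant on $M$, so $\kappa_n$ is the same for every $x_0\in\operatorname{ri}M$. Functions vanishing near $M$ make exponentially small contributions. A partition of unity therefore extends (11) to all continuous $g$ that vanish near the relative boundary of $M$.

The factor $\delta_n\kappa_n$ cancels in ratios of (11). So every limit point of $\mathcal Q^n$ is proportional to $wJ\,d\xi$ on $\operatorname{ri}M$. By Theorem 5.3 it has no mass elsewhere, which proves convergence. Finally, take one admissible $g\ge0$ that is not identically zero on $M$. Dividing (11) by $\int g\,d\mathcal Q^n$ gives $Z_n(w)\sim\delta_n\kappa_n\int_MwJ\,d\xi$, and (2) completes the proof. ∎

**Corollary 5.5** *Assume H3. If $\Lambda$ and $\Omega$ are polytopes, or if $m\le2$, then $\mathcal Q^n$ converges. The limit is a point mass if $M$ is a point, and is otherwise given by Theorem 5.4.*

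**Proof:** Only the case where $m\le2$ and $M$ is not a point needs an argument. Write $\ell(u,u')=\ell_1(u)+\ell_2(u')$. Both forms are nonzero, since $\Lambda\cap\Omega=\emptyset$ makes $r$ nonconstant. By Lemma 4.5 they define supporting hyperplanes of $\Lambda$ and $\Omega$ that contain the two injective projections of $M$.

Hence $m=2$, and these projections are nondegenerate segments in supporting lines. Near a relative interior point of such a segment, a planar convex set agrees with a half-plane or a line. So Theorem 5.4 applies. ∎

The computations for the following examples are in Appendix II.

**Example 1** For $m=3$ there are semialgebraic convex bodies $\Lambda,\Omega$, with the uniform prior on $\Omega$, for which the posterior has different limits along even and odd $n$. Changing one constant to an irrational number gives a continuum of limit points. Thus the torus in Theorem 5.1 is needed, and the bound $m\le2$ in Corollary 5.5 cannot be raised.

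**Example 2** For $m=3$ there are convex bodies $\Lambda,\Omega$, with the uniform prior on the polytope $\Omega$, for which the Cesàro means of the posterior diverge. Thus convexity of $\Lambda$ cannot replace its subanalyticity in Theorem 5.1.

## 6 Discussion and Conclusion

With a unique minimizer, conflicting information leads to certainty, and the prior matters only through its support. Theorems 5.3 and 5.4 show that, in the settings they cover, both features are lost as soon as uniqueness fails.

Consider the example of Ben-Tal, Brown and Smith, with $m=2$, $\Lambda=\{v_1\le1/3\}$ and $\Omega=\{p_1\ge1/2\}$. Require all coordinates to be at least $1/100$, so that the sets lie in $S$. Here $\Phi(L')$ is spanned by $(1,0,-1)$, so $J$ is proportional to $\sqrt{v_0v_2}$ on $M$. The posterior therefore converges to the prior density $\rho$, restricted to the segment $p_1=1/2$ of $\Omega$ and renormalized.

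For convex polytopes the lattice enters only through $\kappa_n$, which cancels in Bayes' rule. A single curved constraint can prevent this cancellation. In Example 1, a decision maker needs to know whether the sample size is even or odd, however large it is. Theorem 5.1 limits such dependence: under H1 and H2, finitely many fractional parts $n\alpha_j$ account for it, outside a set of sample sizes of density zero.

We have not determined whether that exceptional set can always be removed. Nor have we treated infinite alphabets, or sets that touch the boundary of the simplex.

## References

1. Bahadur, R.R. and R. Ranga Rao, "On Deviations of the Sample Mean," **Annals of Mathematical Statistics** 31, 1015–1027, 1960.
2. Balsubramani, A., "An Information Identity Reveals the Geometry of Deviation Events," arXiv:2609.38159, 2026.
3. Barroero, F. and M. Widmer, "Counting Lattice Points and O-minimal Structures," **International Mathematics Research Notices**, 4932–4957, 2014.
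4. Ben-Tal, A., D.E. Brown and R.L. Smith, "Relative Entropy and the Convergence of the Posterior and Empirical Distributions under Incomplete and Conflicting Information," Technical Report 88-12, University of Michigan, 1988.
5. Bersudsky, M., "On the Image in the Torus of Sparse Points on Dilating Analytic Curves," arXiv:2003.04112, 2020.
6. Borell, C., "Convex Measures on Locally Convex Spaces," **Arkiv för Matematik** 12, 239–252, 1974.
7. Borell, C., "Convex Set Functions in $d$-Space," **Periodica Mathematica Hungarica** 6, 111–136, 1975.
8. Comte, G., J.-M. Lion and J.-P. Rolin, "Nature log-analytique du volume des sous-analytiques," **Illinois Journal of Mathematics** 44, 884–888, 2000.
9. Csiszár, I., "Sanov Property, Generalized I-Projection and a Conditional Limit Theorem," **Annals of Probability** 12, 768–793, 1984.
10. Csiszár, I. and G. Tusnády, "Information Geometry and Alternating Minimization Procedures," **Statistics and Decisions**, Supplement 1, 205–237, 1984.
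11. Dinwoodie, I.H. and S.L. Zabell, "Large Deviations for Exchangeable Random Vectors," **Annals of Probability** 20, 1147–1166, 1992.
12. van den Dries, L. and C. Miller, "Geometric Categories and O-minimal Structures," **Duke Mathematical Journal** 84, 497–540, 1996.
13. van Enter, A.C.D. and W.M. Ruszel, "Chaotic Temperature Dependence at Zero Temperature," **Journal of Statistical Physics** 127, 567–573, 2007.
14. Grendár, M., "Conditional Equi-concentration of Types," arXiv:math/0407102, 2004.
15. Hughes, J.A., J.W. Helton and P. Schlosser, "The Discrete Laplace Asymptotic Method and Its Application to the 3XOR Satisfiability Problem," arXiv:2509.16420, 2025.
16. Hwang, C.-R., "Laplace's Method Revisited: Weak Convergence of Probability Measures," **Annals of Probability** 8, 1177–1182, 1980.
17. Ievlev, P., "Laplace Asymptotics near Stratified Minimum Sets," arXiv:2608.02626, 2026.
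18. Iltis, M., "Sharp Asymptotics of Large Deviations in $R^d$," **Journal of Theoretical Probability** 8, 501–522, 1995.
19. Larsson, M., "Langevin Dynamics along the Zero Set of Real-Analytic Potentials," arXiv:2608.09840, 2026.
20. Ney, P., "Dominating Points and the Asymptotics of Large Deviations for Random Walk on $R^d$," **Annals of Probability** 11, 158–167, 1983.
21. Peterzil, Y. and S. Starchenko, "Algebraic and O-minimal Flows on Complex and Real Tori," **Advances in Mathematics** 333, 539–569, 2018.
22. Watanabe, S., **Algebraic Geometry and Statistical Learning Theory**, Cambridge University Press, 2009.

## Appendix I

**Properties of Subanalytic and Definable Sets**

For (a) and (b), see van den Dries and Miller [1996].

(a) The globally subanalytic sets are generated by the semialgebraic sets and the graphs of analytic functions restricted to compact boxes, under Boolean operations, products and projections. A function is subanalytic if its graph is. A subanalytic function of one variable has a convergent Puiseux expansion at infinity. Under H1, $I$ is subanalytic on $K$, since the logarithm is evaluated only on a compact subset of $(0,\infty)$.

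(b) Adding the graph of the exponential to the generators gives an o-minimal structure, whose sets we call *definable*. This class is closed under first-order definitions and admits cell decomposition. In a definable family of subsets of $R$, the number of components is bounded. In a definable family of functions on $R$, the number of intervals of continuity and monotonicity is bounded. A definable function on an open set is continuous off a relatively closed null set. A countable definable set is finite.

(c) (Comte, Lion and Rolin [2000].) If the members of a subanalytic family have finite Lebesgue volume, that volume is a polynomial in subanalytic functions of the parameter and logarithms of positive subanalytic functions. In particular it is definable. Pulling back by the map in H1 gives the same conclusion for $\operatorname{vol}$ on families of bounded sets.

(d) *Let $\psi(t,y)$ be bounded and definable for $t\ge1$ and $y$ in an open box of $R^j$. For almost every $y$, the function $\psi(t,y')$ has a limit as $t\to\infty$ and $y'\to y$.*

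**Proof of (d):** By eventual monotonicity, $\psi_\infty(y)=\lim_t\psi(t,y)$ exists for every $y$. This settles $j=0$. In general, $\psi_\infty$ is definable, and so are the finite functions
$$t_i(y)=\inf\{t_0\ge1:|\psi(t,y)-\psi_\infty(y)|\le1/i\text{ for all }t\ge t_0\},\qquad i=1,2,\dots.$$
Almost every $y$ is a continuity point of $\psi_\infty$ and of every $t_i$. At such a point each $t_i$ is locally bounded, so the joint limit is $\psi_\infty(y)$. ∎

## Appendix II

**Computations for the Examples**

Take $m=3$ and use the coordinates $s=v_0+v_1$, $u=v_0-v_1$, $z=v_2-v_3$. Fix $s_0\in[1/2,11/20]$ and put
$$r_0=r_1=4s_0,\qquad r_2=r_3=4(1-s_0)/3.$$
In both examples $s\ge s_0$ on $\Lambda$ and $p_0+p_1\le1/4$ on $\Omega$. Let $x_0$ be a feasible pair with $s=s_0$ and $p_i=v_i/r_i$. The algebraic identity in Lemma 4.5 gives
$$I(x)-I(x_0)=(s-s_0)\log(r_0/r_2)+(r_0-r_2)(1/4-p_0-p_1)+D(x).\tag{12}$$
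All three terms are nonnegative, so $M$ consists exactly of these pairs. On $M$ we have $u=r_0(p_0-p_1)$. Hence different limit laws for $u$ give different limits of the posterior.

**Example 1.** Let
$$\Lambda=\{1/8\le u\le1/4,\ z^2\le u(s-s_0),\ s\le3/5\},$$
$$\Omega=\{p_0+p_1+|p_2-p_3|\le1/4,\ p_i\ge1/20\text{ for all }i\}.$$
Both are convex bodies in $S$, since $z^2/u$ is convex for $u>0$. The set $M$ is the segment $s=s_0$, $z=0$, parametrized by $u$, and all $p_i\ge1/16$ on it.

In (4), let $\xi$ correspond to $u$, and take
$$\eta=\sqrt n\,\big(z,\ r_0(p_0-p_1)-u\big),\qquad\zeta=n\,\big(s-s_0,\ 1/4-p_0-p_1,\ p_2-p_3\big).$$
Near $M$ the constraints read $1/8\le u\le1/4$, $\eta_1^2\le u\zeta_1$ and $|\zeta_3|\le\zeta_2$. By (12), each of $\zeta_1$, $\zeta_2$ and $\eta_2^2$ is at most $Cnf$, so (5) holds on $K$. The integer forms vanishing on $L\oplus L'$ are the multiples of $v_2+v_3=1-s$. Uniformly on bounded sets,
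$$nD\to\frac{\eta_1^2}{2(1-s_0)}+\frac{s_0\eta_2^2}{8v_0v_1},$$
with $v_0,v_1$ evaluated at the point of $M$ with parameter $u$.

Apply Lemma 3.3, using (5) for domination. The integral over $\eta_2$ cancels the variable part of $w$, and the integrals over $\zeta_2,\zeta_3$ are constant. So if the fractional part of $-ns_0$ tends to $\theta\in[0,1)$, the law of $u$ converges to the density on $[1/8,1/4]$ proportional to
$$H_\theta(u)=\sum_{j\in\{\theta,\theta+1,\dots\}}(r_2/r_0)^j\int_{\eta_1^2\le ju}\exp\Big\{-\frac{\eta_1^2}{2(1-s_0)}\Big\}d\eta_1.$$
For fixed $u$, this is the same kind of sum over lattice layers as in Balsubramani [2026, Proposition 4.6]. We need its dependence on $u$. Differentiating gives
$$\sqrt u\,H_\theta'(u)=\sum_j(r_2/r_0)^j\sqrt j\,\exp\Big\{-\frac{ju}{2(1-s_0)}\Big\}.$$
If $H_\theta$ and $H_{\theta'}$ were proportional on $[1/8,1/4]$, analyticity would make them proportional for all $u>0$. Letting $u\to\infty$ identifies the smallest positive $j$, and so forces $\theta=\theta'$.

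For $s_0=1/2$, even and odd $n$ give $\theta=0$ and $\theta=1/2$. For irrational $s_0$, every $\theta$ occurs as a limit.

**Example 2.** We alternate between two shapes at widely separated scales, a device familiar from zero-temperature limits (van Enter and Ruszel [2007]). Let $s_0$ be irrational, and put
$$\Omega=\{p_0+p_1\le1/4,\ p_i\ge1/20\text{ for all }i\},$$
$$\Lambda_0=\{s_0\le s\le3/5,\ 1/8\le u\le1/4,\ |z|\le1/8\}.$$
Let $g_i(u)=u$ for odd $i$ and $g_i(u)=1$ for even $i$. For numbers $1/50=\epsilon_1>\epsilon_2>\dots>0$ to be chosen, define the polytopes
$$\Lambda_i=\Lambda_{i-1}\cap\{s-s_0\ge\epsilon_i(|z|-8^{-i}g_i(u))\}.$$
The $i$th cut removes only points with $s<s_0+\epsilon_i$.

For $\Lambda_i$, the minimizers project onto the whole face $\{s=s_0,\ |z|\le8^{-i}g_i(u)\}$. The map $\Phi$ takes $\Gamma_0\cap L'=L'$ isomorphically onto the span of $(1,-1,0,0)$ and $(0,0,1,-1)$. Hence $J$ is proportional to $\sqrt{v_0v_1v_2v_3}$ on $M$, and the limit in Theorem 5.4 is uniform. The posterior mean of $r_0(p_0-p_1)$ therefore tends to $7/36$ for odd $i$ and to $3/16$ for even $i$.

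Choose $n_i>n_{i-1}$ so that, for $\Lambda_i$ and all $n\ge n_i$, this mean is within $1/i$ of its limit. Then choose $\epsilon_{i+1}$ so small that $[s_0,s_0+\epsilon_{i+1}]$ contains no fraction with denominator at most $in_i$.

The set $\Lambda=\bigcap_i\Lambda_i$ is a convex body, and $\Lambda^n=\Lambda_i^n$ for $n\le in_i$. So the Cesàro average of the posterior means up to $in_i$ is $7/36+O(1/i)$ for odd $i$ and $3/16+O(1/i)$ for even $i$. These averages do not converge.
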